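# Estimation of Linear Functionals of Principal Components from a Few Sample Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ be i.i.d. sub-Gaussian vectors in a Hilbert space, with a covariance operator of effective rank at most $\mathfrak r$. The sample is divided into $k$ equal batches, and only the $k$ sample covariances are retained. We determine how well a linear functional of a principal component can be estimated from them. For $\mathfrak r\le n^\alpha$ with any fixed $\alpha<1$, the minimax rate is $n^{-1/2}+(\mathfrak r/n)^q$, where $q=1,2,4$ for $k=1,2,3$. For $k\ge4$ it is $n^{-1/2}$. Five batches allow efficient estimation whenever $\mathfrak r=o(n)$. The estimators combine the sample covariances with operator-valued weights, which imitate fractional numbers of batches. The lower bounds apply to all estimators and already hold for finite mixtures of centered Gaussian laws.

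## 1. Introduction

In high dimension, empirical principal components are biased. Let $\theta_r$ be an eigenvector of a covariance operator $\Sigma$ with effective rank $\mathbf r(\Sigma)=\operatorname{tr}(\Sigma)/\|\Sigma\|$. The plug-in estimator of $\langle\theta_r,u\rangle$ can have bias of order $\mathbf r(\Sigma)/n$, which exceeds its standard deviation once $\mathbf r(\Sigma)\gg\sqrt n$. For Gaussian data, Koltchinskii and Lounici [11] removed this bias using two sample covariances. Koltchinskii, Löffler and Nickl [10] used three, and obtained an efficient estimator throughout the range $\mathbf r(\Sigma)=o(n)$. In Gaussian spiked models, corrections without sample splitting are given in [1, 15].

In the Gaussian case, the number of subsamples is a matter of convenience, because the full sample covariance is sufficient. Moreover, the bias is essentially a scalar shrinkage of $\theta_r$. Neither fact extends to general distributions. See [4] for the resulting bias in distributed PCA, and [16] for a related bias under heterogeneous noise. General bias reduction methods use extrapolation in the sample size [6, 8], Taylor expansions with independent subsamples [9], or U-statistics of the individual observations [13]. For $\mathbf r(\Sigma)\le n^\alpha$, the number of subsamples required in [8, 9] grows without bound as $\alpha\to1$.

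The construction in [10] thus raises a question: *how many sample covariances are needed when the data are not Gaussian?* The question also arises when several sites release only their covariance matrices. We answer it for batches of equal size and the class of all sub-Gaussian laws, with no independence or symmetry assumption on the coordinates.

- With one, two and three batches, $\sqrt n$-consistent estimation is possible exactly up to effective ranks of order $n^{1/2}$, $n^{3/4}$ and $n^{7/8}$.
- Four batches suffice up to $n^\alpha$, for every $\alpha<1$.
- Five batches give efficiency in the whole range $o(n)$ of [10].

We know of no earlier lower bound for arbitrary estimators that depends on the number of sample covariances retained.

Our estimators use extrapolation in the sample size. Pooling three batches supplies the sizes of one, two or three batches, but matrix weights also supply the size of *one and a half* batches. Four batches supply infinitely many sizes, and five supply an infinite size. The algebraic facts behind this are classical results on sums of projections [14] and of square-zero operators [17]. Their statistical use rests on an expansion over noncrossing partitions, modelled on operator-valued free probability [2, 18].

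The lower bounds follow the moment-matching approach to functional estimation (see, e.g., [13]). Here the matched quantities are mixed moments of noncommuting random matrices, and the matching has to be converted into a total variation bound for $k$ large matrices.

## 2. Preliminaries

### 2.1. Notation and conventions

Let $\mathbb H$ be a real, separable, infinite-dimensional Hilbert space. We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_2$ for Hilbert–Schmidt norms, $\|\cdot\|_{L_s}$ for moment norms, and $[k]=\{1,\dots,k\}$. The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Sigma$ are repeated according to multiplicity, and $g_r=\inf_{s\ne r}|\lambda_s-\lambda_r|$.

Fix $r\ge1$, $a>2$, $L>1$ and a unit vector $u$. Let $\mathcal P(\mathfrak r)$ be the class of laws of centered vectors $X$, with nonzero nuclear covariance $\Sigma$, such that
$$
\mathbf r(\Sigma)\le\mathfrak r,\qquad \|\Sigma\|\le a g_r,\qquad
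\mathbb E e^{\langle X,x\rangle}\le e^{L\langle\Sigma x,x\rangle/2}\quad(x\in\mathbb H).
$$
Let $\theta_r$ be a unit eigenvector for the simple eigenvalue $\lambda_r$, and let $P_r=\theta_r\otimes\theta_r$. Let $C_r$ be the inverse of $\lambda_r-\Sigma$ on $\theta_r^\perp$, with $C_r\theta_r=0$.

Throughout, $k$ is fixed and $n=km$. The observations are divided into $k$ batches of size $m$, with sample covariances $\hat\Sigma_j=m^{-1}\sum_{i\in\text{batch }j}X_i\otimes X_i$. Put $\hat\Sigma=k^{-1}\sum_j\hat\Sigma_j$ and $E_j=\hat\Sigma_j-\Sigma$.

A partition of $[l]$ is *noncrossing* if there are no $i_1<i_2<i_3<i_4$ with $i_1,i_3$ in one block and $i_2,i_4$ in another. The set $NC(l)$ of such partitions has at most $4^l$ elements, and $|\pi|$ denotes the number of blocks. For a *coloring* $c\in[k]^l$, we write $\pi\preceq c$ if $c$ is constant on each block of $\pi$.

Constants $K$, and those implicit in $\lesssim$, may change from line to line. They may depend on $r,a,L,k$, and on the weights and the exponent $\alpha$ used below. They do not depend on $n$, $\mathfrak r$ or the law in $\mathcal P(\mathfrak r)$.

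### 2.2. Bounds on sample covariance

By Theorem 9 of [12], a sample covariance based on $\nu$ observations from a law in $\mathcal P(\mathfrak r)$ satisfies, for $t\ge1$ and with probability at least $1-e^{-t}$,
$$
\Big\|\frac1\nu\sum_{i\le\nu}X_i\otimes X_i-\Sigma\Big\|
\lesssim\|\Sigma\|\Big(\sqrt{\frac{\mathfrak r+t}{\nu}}\vee\frac{\mathfrak r+t}{\nu}\Big).
$$
Suppose $\|\Sigma\|=1$ and $1\le\mathfrak r\le m$, and put $\delta=\sqrt{\mathfrak r/n}$. Taking $\nu=m$ and $\nu=1$ gives
$$
\mathbb P\{\max_j\|E_j\|>K\delta\}\le ke^{-\mathfrak r},\qquad
\big\|\|E_j\|\big\|_{L_{4\mathfrak r}}\le K\delta,\qquad
\big\|\|X\|^2\big\|_{L_{4\mathfrak r}}\le K\mathfrak r. \tag{2.1}
$$
Hölder's inequality then yields, for integers $1\le s\le\mathfrak r$,
$$
m^{1-s}\big\|\langle X,x\rangle\langle X,y\rangle\|X\|^{2(s-1)}\big\|_{L_2}
\le K^s\delta^{2(s-1)}\|x\|\|y\|. \tag{2.2}
$$

### 2.3. Operator weights and perturbation theory

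**Definition 2.1.** A *weight system of type* $\varepsilon\ge0$ consists of bounded operators $w_1,\dots,w_k$ on a real Hilbert space $\mathbb K$ and a unit vector $\omega\in\mathbb K$ such that
$$
\sum_jw_j=I,\qquad w_j^2=\varepsilon w_j,\qquad \langle w_j\omega,\omega\rangle=1/k.
$$

The following constructions are known [14, 17]. We include them to make the estimators explicit.

**Lemma 2.1.** *Weight systems of the following types exist:*

1. *$\varepsilon=1,1/2,\dots,1/k$, for every $k$;*
2. *$\varepsilon=2/3$, for $k\ge3$;*
3. *$\varepsilon=D/(2D-2)$ for every integer $D\ge2$, for $k\ge4$;*
4. *$\varepsilon=0$, for $k\ge5$.*

*Proof.* Unused weights are set to zero. The condition on $\omega$ can always be arranged: replace $w_j$ by $\bigoplus_{i=1}^kw_{j+i}$, with indices modulo $k$, and take $\omega=k^{-1/2}(\omega_0,\dots,\omega_0)$ for a unit vector $\omega_0$. It remains to satisfy the first two conditions.

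For (1), take $i$ scalar weights equal to $1/i$. For (2), take $w_j=\frac23v_j\otimes v_j$, where $v_1,v_2,v_3$ are unit vectors in $\mathbb R^2$ at angles of $120^\circ$.

For (3), note that $\operatorname{diag}(t,2-t)$ is the sum of the projections onto $(\sqrt{t/2},\pm\sqrt{1-t/2})$. Pairing its eigenvalues shows that $T=\operatorname{diag}(0,2/D,\dots,2-2/D)$ is a sum of two orthogonal projections. So is $(2-2/D)I-T$, which has the same spectrum. Divide these four projections by $2-2/D$.

For (4), take isometries $U_1,U_2$ of $\ell_2$ with $U_1U_1^*+U_2U_2^*=I$. Every operator
$$
N(x,y)=\begin{pmatrix}xy&-xyx\\y&-yx\end{pmatrix}
$$
on $\ell_2\oplus\ell_2$ has square zero. Both diagonal blocks of $N(2U_1^*,U_1)+N(2U_2^*,U_2)+N(I,-3I)$ equal $I$. Two strictly triangular operators cancel the off-diagonal blocks. ∎

Given a weight system, define on $\mathbb K\otimes\mathbb H$
$$
\mathbf S=\sum_jw_j\otimes\hat\Sigma_j=I\otimes\Sigma+\mathbf E,\qquad
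\mathbf E=\sum_jw_j\otimes E_j.
$$
This operator need not be self-adjoint, but its spectrum lies within $\|\mathbf E\|$ of that of $\Sigma$. If $\|\mathbf E\|<g_r/4$, the Riesz projection for the part of the spectrum near $\lambda_r$ is
$$
\mathbf P=\sum_{l\ge0}\ \sum_{i_0+\dots+i_l=l}C^{(i_0)}\mathbf E\,C^{(i_1)}\cdots\mathbf E\,C^{(i_l)}. \tag{2.3}
$$
Here $C^{(0)}=I\otimes P_r$ and $C^{(i)}=(-1)^{i-1}I\otimes C_r^i$ for $i\ge1$. This is the usual perturbation series, obtained by taking residues in the Neumann series of the resolvent. The inner sum has at most $4^l$ terms.

## 3. Main Results

Let $\hat\theta_r$ be the $r$-th unit eigenvector of $\hat\Sigma$. Given a weight system, let $\mathbf P$ be the Riesz projection of $\mathbf S$ for the circle with center $\lambda_r(\hat\Sigma)$ and radius $\|\hat\Sigma\|/(2a)$. Define an operator $\check P$ on $\mathbb H$ and a vector $\check\theta_r$ by
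$$
\langle x,\check Py\rangle=\langle\omega\otimes x,\mathbf P(\omega\otimes y)\rangle,\qquad
\check\theta_r=\frac{\check P\hat\theta_r}{\langle\hat\theta_r,\check P\hat\theta_r\rangle^{1/2}}.
$$
For a system of type $\varepsilon$, the bias of $\check\theta_r$ will behave like that of an empirical eigenvector based on $m/\varepsilon$ observations.

Now fix systems of distinct types $\varepsilon_1,\dots,\varepsilon_q$, with corresponding vectors $\check\theta_r^{(1)},\dots,\check\theta_r^{(q)}$, and extrapolate to $\varepsilon=0$:
$$
\tilde\theta_r=\sum_{i=1}^q\Big(\prod_{i'\ne i}\frac{\varepsilon_{i'}}{\varepsilon_{i'}-\varepsilon_i}\Big)\check\theta_r^{(i)}. \tag{3.1}
$$
If this is undefined or has norm greater than $2$, put $\tilde\theta_r=\hat\theta_r$. The estimator depends only on $\hat\Sigma_1,\dots,\hat\Sigma_k$. It changes sign with $\hat\theta_r$, and, as in [10], we state results with the alignment $\langle\hat\theta_r,\theta_r\rangle\ge0$.

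**Theorem 3.1.** *There is $c_0>0$ such that, for $n^{1/4}\le\mathfrak r\le c_0n$ and every law in $\mathcal P(\mathfrak r)$,*
$$
\Big\|\langle\tilde\theta_r-\theta_r,u\rangle-\frac1n\sum_{i=1}^n\langle X_i,\theta_r\rangle\langle X_i,C_ru\rangle\Big\|_{L_2}
\lesssim\frac{\sqrt{\mathfrak r}}n+\Big(\frac{\mathfrak r}n\Big)^q. \tag{3.2}
$$
*If $q=1$ and $\varepsilon_1=0$, the last term can be omitted.*

The restriction $\mathfrak r\ge n^{1/4}$ is harmless, since the classes increase with $\mathfrak r$.

Call an estimator *efficient* if the left side of (3.2) is $o(n^{-1/2})$ uniformly over the class. Its limiting variance is then $\sigma_r^2=\mathbb E\langle X,\theta_r\rangle^2\langle X,C_ru\rangle^2$. At a Gaussian law this equals $\lambda_r\langle\Sigma C_ru,C_ru\rangle$, the optimal variance found in [10].

**Corollary 3.1.** *An efficient estimator over $\mathcal P(\mathfrak r_n)$, based on $k$ sample covariances, exists under the following conditions.*

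| $k$ | Types used | Condition |
|---|---|---|
| $1$ | $1$ | $\mathfrak r_n=o(n^{1/2})$ |
| $2$ | $1,\frac12$ | $\mathfrak r_n=o(n^{3/4})$ |
| $3$ | $1,\frac23,\frac12,\frac13$ | $\mathfrak r_n=o(n^{7/8})$ |
| $4$ | any $q>\frac1{2(1-\alpha)}$ distinct types | $\mathfrak r_n\le n^\alpha$, $\alpha<1$ |
| $\ge5$ | $0$ | $\mathfrak r_n=o(n)$ |

*In each case $\sqrt n\langle\tilde\theta_r-\theta_r,u\rangle/\sigma_r$ converges to $N(0,1)$ in Kolmogorov distance, uniformly over the laws in the class with $\sigma_r\ge\sigma_0>0$.*

This follows from Lemma 2.1, Theorem 3.1 and the Berry–Esseen theorem, since the summands in (3.2) are centered and have bounded third moments.

The next theorem shows that the first three exponents cannot be improved. To remove the sign ambiguity, define
$$
\mathcal R_k(n,\mathfrak r)=\inf_{T}\sup_{\mathcal P(\mathfrak r)}
\big\|T(\hat\Sigma_1,\dots,\hat\Sigma_k)-|\langle\theta_r,u\rangle|\big\|_{L_2},
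$$
where the infimum is over all measurable functions.

**Theorem 3.2.** *Fix $\alpha\in(0,1)$. For all sufficiently large $n$ and all $r+1\le\mathfrak r\le n^\alpha$,*
$$
\mathcal R_k(n,\mathfrak r)\asymp\frac1{\sqrt n}+
\begin{cases}
\mathfrak r/n,&k=1,\\
(\mathfrak r/n)^2,&k=2,\\
(\mathfrak r/n)^4,&k=3,\\
0,&k\ge4.
\end{cases}
$$
*The lower bounds remain valid if the class is restricted to finite mixtures of centered Gaussian laws.*

**Remark 3.1.** For $k=1$, no function of $\hat\Sigma$ is uniformly $\sqrt n$-consistent when $\mathfrak r\gg\sqrt n$, however close $L$ is to its Gaussian value $1$. This covers every correction computed from the eigenvalues and eigenvectors of $\hat\Sigma$, and every iteration of the Gaussian parametric bootstrap.

**Remark 3.2.** The positive numbers $\lambda$ for which $\lambda I$ is a sum of $k$ orthogonal projections form the sets $\{1\}$, $\{1,2\}$ and $\{1,\frac32,2,3\}$ for $k=1,2,3$, and an infinite set for $k\ge4$ [14]. The minimax exponent is the cardinality of this set.

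**Remark 3.3.** The lower bounds for $k=2,3$ use the equality of the batch sizes. They do not cover unequal splits, such as the one in [10], which supply more sample sizes for extrapolation. We also leave open whether four batches suffice for all $\mathfrak r=o(n)$. The weights used for $k\le4$ are finite matrices. A system of type $0$ must be infinite-dimensional, because square-zero matrices have trace zero.

## 4. Proof of Theorem 3.1

By scaling, assume $\|\Sigma\|=1$. We drop the subscript $r$ and take $c_0$ small, so that $\delta=\sqrt{\mathfrak r/n}$ is small.

A *word* of length $l\ge0$ is an operator
$$
M=R_0E_{c_1}R_1\cdots E_{c_l}R_l,
$$
where $c\in[k]^l$ and the $R_i$ are deterministic with $\|R_i\|\le1$. A set $J=\{j_1<\dots<j_s\}\subset[l]$ cuts it into subwords:
$$
M=M_0E_{c_{j_1}}M_1\cdots E_{c_{j_s}}M_s.
$$

Put $\xi=X\otimes X$. For $\pi\in NC(l)$, define a deterministic operator $\kappa_\pi=\kappa_\pi(R_0,\dots,R_l)$ recursively. If $l=0$, it is $R_0$. Otherwise, let $J$ be the block containing $1$, and let $s=|J|$. Every other block lies within one of the subwords $M_1,\dots,M_s$. Let $\kappa_1,\dots,\kappa_s$ be the operators attached to the induced partitions of these subwords, and set
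$$
\kappa_\pi=\mathbf 1\{s\ge2\}\,m^{1-s}R_0\,\mathbb E[\xi\kappa_1\xi\cdots\kappa_{s-1}\xi]\,\kappa_s.
$$
This operator does not depend on $c$, and it vanishes if $\pi$ has a singleton. By (2.2) and induction,
$$
\|\kappa_\pi\|\le K^l\delta^{2(l-|\pi|)},\qquad l\le\mathfrak r. \tag{4.1}
$$
Let $\bar M=\sum_{\pi\in NC(l),\,\pi\preceq c}\kappa_\pi$. Only partitions with $|\pi|\le l/2$ contribute, so $\|\bar M\|\le(K\delta)^l$. Grouping by the block containing $1$ gives
$$
\bar M=\sum_Jm^{1-s}R_0\,\mathbb E[\xi\bar M_1\xi\cdots\xi\bar M_s], \tag{4.2}
$$
where $J$ ranges over the sets of size $s\ge2$ that contain $1$ and on which $c$ is constant.

**Lemma 4.1.** *For $1\le l\le\mathfrak r$ and unit vectors $x,y$,*
$$
\|\langle x,(M-\bar M)y\rangle\|_{L_2}\le(K\delta)^l\,\mathfrak r^{-1/2},
$$
*where $K$ does not depend on $l$.*

*Proof.* Let $e_l\delta^l\mathfrak r^{-1/2}$ be the supremum of the left side over words of length $l$ and unit vectors.

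*Bound on the variance.* Let $X$ be one observation from batch $j$. A prime will indicate that $E_j$ has been replaced by $E_j'=E_j-\xi/m$. Primed words are independent of $X$, and $E_j'$ satisfies the moment bound in (2.1). Expanding the product gives
$$
M-M'=\sum_{\emptyset\ne J\subset c^{-1}(j)}m^{-s}M_0'\xi M_1'\cdots\xi M_s',\qquad s=|J|. \tag{4.3}
$$
The bilinear form of a summand is
$$
m^{-s}\langle x,M_0'X\rangle\,\langle X,M_s'y\rangle\prod_{i=1}^{s-1}\langle X,M_i'X\rangle.
$$
Apply (2.2) conditionally on the primed words, and then (2.1) with Hölder's inequality. The $L_2$ norm of this expression is at most $K^lm^{-1}\delta^{2(s-1)+l-s}$. Summing over $J$, we obtain
$$
\|\langle x,(M-M')y\rangle\|_{L_2}\le K^ln^{-1}\delta^{l-1}. \tag{4.4}
$$
By the Efron–Stein inequality, the standard deviation of $\langle x,My\rangle$ is at most $K^ln^{-1/2}\delta^{l-1}=(K\delta)^l\mathfrak r^{-1/2}$.

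*Bound on the mean.* For $l=1$ we have $\mathbb EM=\bar M=0$. For $l\ge2$, write $M=R_0E_{c_1}M_*$ and take $X$ from batch $c_1$. By exchangeability and independence,
$$
\mathbb EM=R_0\mathbb E[(\xi-\Sigma)M_*]
=R_0\mathbb E[\xi(M_*-M_*')]-R_0\Sigma\,\mathbb E(M_*-M_*').
$$
By (4.4), the last term has norm at most $K^ln^{-1}\delta^{l-2}\le(K\delta)^l\mathfrak r^{-1/2}$. By (4.3), the other term equals
$$
\sum_Jm^{1-s}R_0\,\mathbb E[\xi M_1'\xi\cdots\xi M_s'],
$$
with the same sets $J$ as in (4.2).

Replace $M_i'$ by $\bar M_i$ in the order $i=1,\dots,s$. Let $l_i\le l-2$ be the length of $M_i$. Nothing changes if $l_i=0$. Otherwise, by (4.4), the bilinear forms of $M_i'-\bar M_i$ at fixed unit vectors have $L_2$ norm at most
$$
\Delta_i=(e_{l_i}+K^{l_i})\delta^{l_i}\mathfrak r^{-1/2}.
$$

If $i<s$, conditioning on $X$ shows that $\|X\|^{-2}\langle X,(M_i'-\bar M_i)X\rangle$ has $L_2$ norm at most $\Delta_i$ (with $0/0=0$). By (2.1) and (2.2), the product of the remaining factors, including $m^{1-s}\|X\|^2$, has $L_2$ norm at most
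$$
K^{l-l_i}\delta^{2(s-1)+l-s-l_i}\le(K\delta)^{l-l_i}.
$$
By Cauchy–Schwarz, this replacement changes the bilinear form of the expectation by at most $(K\delta)^{l-l_i}\Delta_i$.

If $i=s$, all other subwords have already been replaced. By independence, the change is
$$
m^{1-s}R_0\,\mathbb E[\xi\bar M_1\cdots\bar M_{s-1}\xi]\ \mathbb E(M_s'-\bar M_s),
$$
which satisfies the same bound.

There are at most $(l-l'+1)2^{l-l'}$ pairs $(J,i)$ with $l_i=l'$: choose the position of the subword, and then a subset of the remaining positions. Combining the bounds, we find a constant $K_1$ such that
$$
e_l\le K_1^l+\sum_{l'=1}^{l-1}K_1^{l-l'}e_{l'}.
$$
Induction gives $e_l\le(2K_1)^l$. ∎

Let $\mathcal G=\{\max_j\|E_j\|\le K\delta\}$, with $K$ from (2.1).

**Lemma 4.2.** *There is a function $\varphi$, not depending on the weight system, that is analytic and bounded by a constant on $|\varepsilon|\le(K\delta^2)^{-1}$ and satisfies $\varphi(0)=\langle\theta,u\rangle$. For each of the fixed weight systems, of type $\varepsilon$,*
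$$
\big\|\big(\langle\check\theta,u\rangle-\varphi(\varepsilon)-\langle(\hat\Sigma-\Sigma)\theta,Cu\rangle\big)\mathbf 1_{\mathcal G}\big\|_{L_2}\lesssim\sqrt{\mathfrak r}/n.
$$

*Proof.* On $\mathcal G$, the projection used by the estimator is (2.3), and $\|\mathbf P-I\otimes P\|\lesssim\delta$. For $x\in\mathbb H$, let $\iota_x:\mathbb K\to\mathbb K\otimes\mathbb H$ be the map $\phi\mapsto\phi\otimes x$. Write $\mathbf P[x,y]=\iota_x^*\mathbf P\iota_y$ and $\tau(\cdot)=\langle\omega,\cdot\,\omega\rangle$.

Since $\|\mathbf P-\iota_\theta\iota_\theta^*\|<1$, the operator $\mathbf P[\theta,\theta]$ is invertible, and $\iota_\theta^*$ is injective on the range of $\mathbf P$. Hence
$$
\mathbf P=\mathbf P\iota_\theta\,\mathbf P[\theta,\theta]^{-1}\iota_\theta^*\mathbf P,
$$
because both sides map into that range and agree after applying $\iota_\theta^*$.

Let $\hat P=\hat\theta\otimes\hat\theta$, and put
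$$
\mathbf f_1=\mathbf P[u,\theta],\quad \mathbf f_2=\mathbf P[\theta,\theta],\quad
\mathbf f_3=\mathbf P[\theta,\hat P\theta],\quad \mathbf f_4=\mathbf P[\hat P\theta,\theta].
$$
As $\hat P\theta$ is a positive multiple of $\hat\theta$,
$$
\langle\check\theta,u\rangle=\frac{\tau(\mathbf f_1\mathbf f_2^{-1}\mathbf f_3)}{\tau(\mathbf f_4\mathbf f_2^{-1}\mathbf f_3)^{1/2}}. \tag{4.5}
$$

Expand $\mathbf P$ and $\hat P$ by (2.3), the latter with scalar weights $1/k$. The part of order $l$ of each $\mathbf f_i$ is a linear combination, with total absolute coefficient at most $K^l$, of expressions
$$
\sum_{c\in[k]^l}v_1(c_1)\cdots v_l(c_l)\,\langle x,R_0E_{c_1}R_1\cdots E_{c_l}R_l\theta\rangle. \tag{4.6}
$$
Each function $v_i$ is either $j\mapsto w_j$ or $j\mapsto I/k$, and only the first kind occurs in $\mathbf f_1,\mathbf f_2$. Since $C\theta=0$, the linear terms vanish, except for the term $\sum_jw_j\langle E_j\theta,Cu\rangle$ of $\mathbf f_1$.

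Discard the orders $l>\mathfrak r$, and replace each word $M$ by $\bar M$ for $2\le l\le\mathfrak r$. By Lemma 4.1, the operator norm of the error has $L_2$ norm on $\mathcal G$ at most
$$
\sum_{l\ge2}(K\delta)^l\mathfrak r^{-1/2}+\sum_{l>\mathfrak r}(K\delta)^l\lesssim\sqrt{\mathfrak r}/n. \tag{4.7}
$$

After this replacement, the coefficient of $\langle x,\kappa_\pi\theta\rangle$ in (4.6) is $\sum_{c:\,\pi\preceq c}v_1(c_1)\cdots v_l(c_l)$. We claim that this is a scalar multiple of $I$. Every noncrossing partition has a block that is an interval. Suppose this block has $s$ factors of the first kind and $s'$ of the second. Summation over its color gives $k^{-s'}\sum_jw_j^s$, which is $k^{-s'}\varepsilon^{s-1}I$ for $s\ge1$ and $k^{1-s'}I$ for $s=0$. Removing the block and repeating proves the claim. The scalar depends on the weight system only through $\varepsilon$. If all factors are of the first kind, it is $\varepsilon^{l-|\pi|}$.

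Thus, up to errors bounded as in (4.7),
$$
\mathbf f_1\approx f_1(\varepsilon)I+\sum_jw_j\langle E_j\theta,Cu\rangle,\qquad
\mathbf f_2\approx f_2(\varepsilon)I,\qquad \mathbf f_3\approx f_3(\varepsilon)I,
$$
where the polynomials $f_i$ do not depend on the weight system, and $f_2(\varepsilon),f_3(\varepsilon)=1+O(\delta^2)$. The operator $\mathbf f_4^*$ is the operator $\mathbf f_3$ of the adjoint system $(w_j^*)$, which has the same type. Hence also $\mathbf f_4\approx f_3(\varepsilon)I$.

On $\mathcal G$, the operator $\mathbf f_1$ is bounded and $\mathbf f_2,\mathbf f_3,\mathbf f_4$ are close to $I$. In that region (4.5) is a Lipschitz function of these operators. Substituting the approximations and using $\tau(w_j)=1/k$ proves the stated bound with $\varphi=f_1/\sqrt{f_2}$.

Finally, $f_1(0)=\langle\theta,u\rangle$ and $f_2(0)=1$. The coefficient of $\varepsilon^i$ in either polynomial comes from partitions with $l-|\pi|=i$ and $l\le2i$. By (4.1), its absolute value is at most $(K\delta^2)^i$. This gives the required properties of $\varphi$. ∎

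The coefficients in (3.1) reproduce the value at zero of every polynomial of degree less than $q$. By Cauchy's estimates, applying them to $\varphi(\varepsilon_1),\dots,\varphi(\varepsilon_q)$ gives $\varphi(0)+O(\delta^{2q})$. If $q=1$ and $\varepsilon_1=0$, the result is exactly $\varphi(0)$.

On $\mathcal G$, each $\check\theta^{(i)}$ is within $K\delta$ of $\theta$, so (3.1) is defined and has norm at most $2$. Since $\langle\Sigma\theta,Cu\rangle=0$, the linear term in Lemma 4.2 is the average in (3.2). Off $\mathcal G$, the estimator is bounded and the linear term has a bounded fourth moment. This event therefore contributes at most $Ke^{-\mathfrak r/4}\lesssim\sqrt{\mathfrak r}/n$. Theorem 3.1 follows. ∎

## 5. Proof of Theorem 3.2

The upper bounds follow from Theorem 3.1 and Lemma 2.1.

For the lower bound $n^{-1/2}$, take a Gaussian law of rank $r+1$ with eigenvalues $2,\dots,2,1,\lambda$, where $\lambda>0$ is a small constant. Let $u$ bisect its last two eigenvectors. Rotating these eigenvectors through an angle $n^{-1/2}$ changes the functional by order $n^{-1/2}$, while the Kullback–Leibler divergence between the samples stays bounded. Le Cam's two-point bound applies.

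Now let $k=1,2,3$ and, respectively, $q=1,2,4$. By a subsequence argument and the bound just proved, it suffices to treat sequences with $\mathfrak r\le n^\alpha$ and $\sqrt n(\mathfrak r/n)^q\to\infty$. Put
$$
d=\lfloor\mathfrak r\rfloor-r,\qquad p=d+1,\qquad \gamma=d/m\asymp\mathfrak r/n.
$$
Fix an integer $N\ge5$ with $(1-\alpha)(N-2)\ge1$. We construct two priors under which the batch covariances are hard to distinguish, although the functional differs by order $\gamma^q$.

### 5.1. A relation among noncrossing partitions

For $\pi\in NC(l)$, let $e(\pi)$ be the number of $i$ such that $i$ and $i+1$, taken modulo $l$, lie in the same block. The next lemma is an explicit form of the known linear dependence of noncrossing partitions on at most three colors (see [7, 19]).

**Lemma 5.1.** *There are numbers $\beta_\pi$, $\pi\in NC(q+1)$, depending only on the block sizes and on $e(\pi)$, such that $\beta_\pi=1$ for the partition into singletons and*
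$$
\sum_{\pi\preceq c}\beta_\pi=0\qquad\text{for all }c\in[k]^{q+1}. \tag{5.1}
$$

*Proof.* For $k=1$, give the one-block partition the value $-1$. For $k=2$, give the partitions with two blocks the value $-1$, and the one-block partition the value $2$. In both cases (5.1) is immediate. For $k=3$, use the following values, where only blocks of size at least two are listed.

| Sizes | none | 2 | 2 | 2,2 | 2,2 | 3 | 3 | 3,2 | 4 | 5 |
|---|---|---|---|---|---|---|---|---|---|---|
| $e(\pi)$ | 0 | 1 | 0 | 2 | 1 | 2 | 1 | 3 | 3 | 5 |
| $2\beta_\pi$ | 2 | −2 | −1 | 2 | 1 | 3 | 2 | −3 | −6 | 18 |

Up to rotation, there are nine partitions of five points into at most three color classes. Omitting singleton classes, twice the sums in (5.1) are as follows.

| Classes | Sum |
|---|---|
| 123 | $2-2-2-1+3$ |
| 124 | $2-2-1-1+2$ |
| 12, 34 | $2-2-2+2$ |
| 12, 35 | $2-2-1+1$ |
| 13, 24 | $2-1-1$ |
| 123, 45 | $(2-2-2-1+3)+(-2+2+2+1-3)$ |
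| 124, 35 | $(2-2-1-1+2)+(-1+1)$ |
| 1234 | $2-6-3+2+1+6+4-6$ |
| 12345 | $2+5(-2-1+2+1+3+2-3-6)+18$ |

All nine vanish. ∎

For $k=3$, these numbers satisfy $\sum_\pi\beta_\pi\lambda^{|\pi|}=\lambda(\lambda-1)(\lambda-\frac32)(\lambda-2)(\lambda-3)$. The nonzero roots are the four numbers of batches used by the estimator.

### 5.2. Construction of the priors

Let $V$ be a nonnegative $T\times T$ matrix, and put $V(0,t)=0$. A *sample label* $s$ equals $0$ with probability $1/L$ and is otherwise uniform on $[T]$. Give each coordinate $v\in[m]$ the label $t_v\in[T]$ with $t_v\equiv v\pmod T$. Given $s$, let $Z\in\mathbb R^m$ have independent coordinates $Z_v\sim N(0,V(s,t_v))$. For i.i.d. copies $(s_i,Z_i)$, set
$$
B_j=\frac1m\sum_{i\in\text{batch }j}Z_iZ_i^\top,\qquad B_c=B_{c_1}\cdots B_{c_l}.
$$

We first apply the usual moment method, for fixed $l$. The entry $(B_c)_{vv}$ is $m^{-l}$ times a sum over closed walks $v,i_1,v_1,\dots,i_l,v$ that alternate between coordinates and observations, with $i_j$ in batch $c_j$. A walk has nonzero expectation only if every edge is traversed an even number of times. It then has at most $l$ vertices other than $v$, and the walks with fewer contribute $O(1/m)$.

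Each remaining walk traverses twice every edge of a tree with $l$ edges, rooted at $v$. The shapes of these walks correspond bijectively to the partitions $\pi\in NC(l)$ with $\pi\preceq c$, where $\pi$ records the equalities among $i_1,\dots,i_l$. Therefore
$$
\mathbb E(B_c)_{vv}=\sum_{\pi\in NC(l),\,\pi\preceq c}F_\pi(t_v)+O(1/m). \tag{5.2}
$$
Here $F_\pi(t)$ is the expectation of the product of $V$ over the edges of the tree. The root has label $t$, the observation vertices have independent sample labels, and the other coordinate vertices have independent uniform labels. For the partition into singletons, $F_\pi(t)=D(t)^l$, where $D(t)=\mathbb EV(s,t)$.

**Lemma 5.2.** *There exist $T$, a matrix $V$ with entries in $[0,1/9]$, and $h:[T]\to\mathbb R$, none depending on $n$, such that for $1\le l\le N$ and $\pi\in NC(l)$,*
$$
\frac1T\sum_th(t)F_\pi(t)=\begin{cases}\beta_\pi,&l=q+1,\\0,&l\ne q+1.\end{cases} \tag{5.3}
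$$

*Proof.* The block sizes of $\pi$ are the degrees of the observation vertices of its tree, and $e(\pi)$ is the number of coordinate vertices of degree one. Thus both $F_\pi$ and the right side of (5.3) depend only on the isomorphism class of the rooted tree. It suffices to make the functions $F$ of nonisomorphic trees linearly independent. The argument is of the kind used for subgraph densities in [3].

First take $T=N+1$, and regard the values $F(1)$ as polynomials in the entries of $V$. An injective labeling of a tree, with root label $1$, produces a squarefree monomial in its polynomial. If this monomial occurs for a second tree, there is a root-preserving homomorphism from the second tree to the first that is bijective on edges. Such a map between trees is an isomorphism. The polynomials are therefore linearly independent.

If there are $R$ of them, choose positive matrices $V_1,\dots,V_R$ at which their evaluation matrix is invertible. Take $V=R\operatorname{diag}(V_1,\dots,V_R)$ and $T=R(N+1)$. At the first label of the $i$-th block, $F$ equals its value for $V_i$, since each edge contributes a factor $R$ and each non-root vertex a factor $1/R$. The functions $F$ are now linearly independent. Rescaling $V$ preserves this property. ∎

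Let $H=\operatorname{diag}(h(t_v))$ and $D=\operatorname{diag}(D(t_v))$. By (5.1)–(5.3), $\mathbb E\operatorname{tr}(HB_c)=O(1)$ for every coloring of length $1\le l\le N$.

Given the labels, the $Z_i$ in a batch form an $m\times m$ matrix of independent centered Gaussian entries with variances at most $1$. Hence all fixed moments of $\|B_j\|$ are bounded. Removing $Z_i$ changes $\operatorname{tr}(HB_c)$ by at most $l\|H\|\max_j\|B_j\|^{l-1}\|Z_i\|^2/m$. The Efron–Stein inequality gives
$$
\mathbb E|\operatorname{tr}(HB_c)|\lesssim\sqrt m,\qquad 1\le l\le N. \tag{5.4}
$$

For $0\le\eta\le(2\|H\|)^{-1}$, let $\Pi_\eta$ be the law of a $p\times m$ matrix $A$ with independent rows
$$
x_0\sim N(0,I+\eta H),\qquad x_1,\dots,x_d\sim N(0,I).
$$
Given $A$, let $\mathsf P_A$ be the law of
$$
X=J\big(m^{-1/2}AZ+\mathbf 1\{s=0\}G\big),\qquad J=\operatorname{diag}(\Lambda,1,\dots,1).
$$
Here $G\sim N(0,I_p)$ is independent of $(s,Z)$, and $\Lambda$ is a large constant with $\Lambda^2\ge5L$. Embed $\mathbb R^p$ in $\mathbb H$ so that $u$ is the coordinate vector with index $0$.

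The law $\mathsf P_A$ is a finite mixture of centered Gaussian laws, with covariance
$$
\Sigma_A=J\big(L^{-1}I+m^{-1}ADA^\top\big)J.
$$
The event $\|A\|\le3\sqrt m$ has probability tending to one. On it, every mixture component has covariance at most $J^2\le L\Sigma_A$, so the sub-Gaussian condition holds.

### 5.3. Bound on the total variation distance

The observations with label $0$ add Wishart noise to each batch. The next lemma shows that this noise smooths a function in Hilbert–Schmidt norm without any loss from the dimension.

**Lemma 5.3.** *Let $W=(W_1,\dots,W_k)$ consist of independent $p\times p$ standard Wishart matrices with degrees of freedom $m/(2L)\le\nu_j\le m$, where $p=o(m)$. Let $\Psi(y)=\mathbb E\phi(y+W)$ for a measurable function $|\phi|\le1$. For fixed $l\ge1$ and all large $m$, the function $\Psi$ is $C^l$ and*
$$
\sup_y\|\nabla^l\Psi(y)\|_2\le K_lm^{-l/2}.
$$

*Proof.* On the product of the positive definite cones, the density of $W$ is $f=e^S$, where
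$$
S(W)=\text{const}+\sum_j\Big(\frac{\nu_j-p-1}2\log\det W_j-\frac12\operatorname{tr}W_j\Big).
$$
The exponents of the determinants tend to infinity. Hence $f$ times any polynomial of bounded degree in the entries of the $W_j^{-1}$ extends by zero to a $C^1$ function that is integrable together with its gradient. This justifies the differentiations and integrations by parts below.

Regard $\Gamma=\int(\nabla^lf\otimes\nabla^lf)/f$ as an operator on tensors of order $l$. By Cauchy–Schwarz, $\|\nabla^l\Psi(y)\|_2^2\le\|\Gamma\|$. The integrand of $\Gamma$ is the derivative $\nabla_U^l\nabla_{U'}^l$, at $U=U'=0$, of
$$
f(W+U)f(W+U')/f(W).
$$
Replacing $W$ by $W-U-U'$ changes this derivative only by total derivatives in $W$, which integrate to zero. After the replacement, the function is
$$
f(W)\exp\{S(W-U)+S(W-U')-S(W-U-U')-S(W)\}.
$$
The exponent vanishes if $U=0$ or $U'=0$, and its mixed derivatives of total order $i$ at zero are $\pm\nabla^iS(W)$. By the chain rule, $\Gamma$ is therefore a sum of a bounded number of terms
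$$
\pm\,\mathbb E\big[\nabla^{i_1}S(W)\otimes\dots\otimes\nabla^{i_s}S(W)\big],\qquad i_1+\dots+i_s=2l, \tag{5.5}
$$
up to permutations of the inputs and of the outputs. Every factor has at least one input argument and one output argument.

For $i\ge2$, the form $\nabla^iS$ is a sum of $k(i-1)!$ forms
$$
\pm\frac{\nu_j-p-1}2\operatorname{tr}(W_j^{-1}U_1\cdots W_j^{-1}U_i),
$$
with the arguments permuted. The form $\operatorname{tr}(U_1\cdots U_i)$ is a tensor product of $i$ inner products on $\mathbb R^p$, one for each pair of cyclically adjacent arguments. An inner product joining an input to an output has operator norm $1$. One joining two inputs or two outputs has norm $\sqrt p$. At least two are of the first kind. Thus a factor of order $i$ in (5.5) has operator norm at most
$$
K_l\,m\,p^{(i-2)/2}\max_j\|W_j^{-1}\|^i\le K_l\,m^{i/2}\max_j\|W_j^{-1}\|^i.
$$

Proposition A.3 of [5] gives, for $t\ge1$,
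$$
\mathbb P\Big\{\|W_j^{-1}\|^{1/2}>\frac{e\sqrt{\nu_j}}{\nu_j-p+1}\,t\Big\}\le t^{-(\nu_j-p+1)}.
$$
Hence $\mathbb E\|W_j^{-1}\|^{2l}\le K_lm^{-2l}$, and so $\|\Gamma\|\le K_lm^{-l}$. ∎

Let $\mathbb Q_\eta$ be the law of $(\hat\Sigma_1,\dots,\hat\Sigma_k)$ when $A\sim\Pi_\eta$ and the observations are i.i.d. from $\mathsf P_A$.

**Lemma 5.4.** $d_{TV}(\mathbb Q_\eta,\mathbb Q_0)\le K\eta+o(1)$.

*Proof.* Condition on all $(s_i,Z_i)$. These variables are independent of $A$, and their law does not involve $\eta$. We have
$$
mJ^{-1}\hat\Sigma_jJ^{-1}=Y_j+W_j,\qquad Y_j=AB_jA^\top,
$$
where the $W_j$ are independent Wishart matrices, independent of $A$. Outside an event of probability $o(1)$, their degrees of freedom satisfy Lemma 5.3. Fix $|\phi|\le1$ and the corresponding $\Psi$. Until the last step, expectations are over $A$ only.

For $0\le b,b'\le d$, let $\partial^j_{bb'}$ denote differentiation in the $j$-th matrix along $(e_be_{b'}^\top+e_{b'}e_b^\top)/2$, where the $e_b$ are the coordinate vectors. Then
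$$
\nabla_{x_b}\Psi(Y)=2\sum_{j,b'}\partial^j_{bb'}\Psi(Y)\,B_jx_{b'}.
$$
For colorings of length $l\ge2$, put $Q_c=B_{c_1}HB_{c_2}\cdots B_{c_l}$ and define
$$
\Delta^{(j,j')}_{bb'}=\partial^j_{b0}\partial^{j'}_{0b'},\qquad
\Delta^{(c,j)}_{bb'}=\sum_{b''=1}^d\Delta^c_{bb''}\partial^j_{b''b'},
$$
$$
\mathcal I(c)=\mathbb E\sum_{b,b'=0}^d(x_b^\top Q_cx_{b'})\,\Delta^c_{bb'}\Psi(Y).
$$
Each $\Delta^c_{bb'}$ is a sum of $d^{l-2}$ entries of the tensor $\nabla^l$, and different summation indices or different pairs $(b,b')$ give different positions in this tensor. By Cauchy–Schwarz and Lemma 5.3, every matrix $U$ satisfies
$$
\Big|\sum_{b,b'}U_{bb'}\Delta^c_{bb'}\Psi\Big|\lesssim m^{-1}\gamma^{(l-2)/2}\|U\|_2,\qquad 2\le l\le N. \tag{5.6}
$$

Differentiating the Gaussian law of $x_0$ gives
$$
\frac d{d\eta}\mathbb E\Psi(Y)=\frac12\mathbb E\operatorname{tr}\big(H\nabla_{x_0}^2\Psi(Y)\big)
=\sum_j\operatorname{tr}(HB_j)\,\mathbb E\partial^j_{00}\Psi(Y)+2\sum_{c\in[k]^2}\mathcal I(c). \tag{5.7}
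$$
In the terms of $\mathcal I(c)$ with $b'\ge1$, integrate by parts in the standard Gaussian vector $x_{b'}$. For $l<N$ this yields
$$
\mathcal I(c)=\mathbb E\sum_{b=0}^d(x_b^\top Q_cx_0)\Delta^c_{b0}\Psi(Y)
+\operatorname{tr}(Q_c)\,\mathbb E\sum_{b=1}^d\Delta^c_{bb}\Psi(Y)
+2\sum_j\mathcal I((c,j)). \tag{5.8}
$$
By (5.6) and $\mathbb E\|A\|^2\lesssim m$, the first term is $O(\|Q_c\|)$. The second is $O(m^{-1/2}|\operatorname{tr}Q_c|)$. At length $N$, use $\|AQ_cA^\top\|_2\le\sqrt p\,\|A\|^2\|Q_c\|$ to get
$$
|\mathcal I(c)|\lesssim\sqrt p\,\gamma^{(N-2)/2}\|Q_c\|\lesssim\|Q_c\|,
$$
by the choice of $N$. Iterating (5.8) in (5.7), and using cyclicity of the trace, we obtain
$$
\Big|\frac d{d\eta}\mathbb E\Psi(Y)\Big|
\lesssim\sum_{l=1}^N\sum_{c\in[k]^l}\Big(\max_j\|B_j\|^l+m^{-1/2}|\operatorname{tr}(HB_c)|\Big).
$$
By (5.4), the right side has bounded expectation over the $(s_i,Z_i)$. Integration in $\eta$ completes the proof. ∎

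Fix $\eta>0$, independent of $n$, so small that $d_{TV}(\mathbb Q_\eta,\mathbb Q_0)\le1/4$ for large $n$.

### 5.4. Separation of the functional

Let $\psi(A)$ be the squared inner product of $u$ with the top unit eigenvector of $\Sigma_A$. Put
$$
\sigma_*=\Lambda^2\Big(L^{-1}+T^{-1}\sum_tD(t)\Big)\ge5.
$$

**Lemma 5.5.** *Under both priors, $\lambda_1(\Sigma_A)=\sigma_*+o_{\mathbb P}(1)$, and $\lambda_2(\Sigma_A)\le2$ with probability tending to one. There are deterministic sequences $\psi_0,\psi_\eta\to1$ such that $\psi(A)=\psi_i+O_{\mathbb P}(n^{-1/2})$ under $\Pi_i$ for $i\in\{0,\eta\}$, and*
$$
|\psi_\eta-\psi_0|\gtrsim\gamma^q.
$$

*Proof.* Let $A'$ consist of the rows $x_1,\dots,x_d$. Then
$$
\Sigma_A=\begin{pmatrix}\sigma&\zeta^\top\\\zeta&\Sigma'\end{pmatrix},
$$
where
$$
\sigma=\Lambda^2\Big(\frac1L+\frac{x_0^\top Dx_0}m\Big),\qquad
\zeta=\frac\Lambda mA'Dx_0,\qquad \Sigma'=\frac IL+\frac{A'DA'^\top}m.
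$$
By (5.3) with $l=1$, we have $\sigma=\sigma_*+O_{\mathbb P}(m^{-1/2})$ under both priors. Also $\mathbb E\|\zeta\|^2\lesssim\gamma$, and $\|\Sigma'\|\le2$ on the event $\mathcal A=\{\|A'\|\le3\sqrt m\}$. This proves the claims about the eigenvalues and shows that $\psi(A)\to1$ in probability.

On the convex set $\{\|A\|\le3\sqrt m\}$, the top spectral gap is at least $3$, so $\psi$ is $Km^{-1/2}$-Lipschitz there. The Gaussian Poincaré inequality, applied to a Lipschitz extension, gives the concentration around deterministic numbers $\psi_i$.

To compare these numbers, couple the priors by using the same $A'$. Subscripts $0$ and $\eta$ will indicate the prior. On the circle $|z-\sigma_*|=1$, put
$$
g(z)=\zeta^\top(z-\Sigma')^{-1}\zeta,\qquad \chi(z)=m^{-1}\operatorname{tr}(z-\Sigma')^{-1}.
$$
On $\mathcal A$, the resolvent has norm at most $1/2$, so $|\chi|\le\gamma$ and $|g|\le\|\zeta\|^2$. Given $A'$, the variable $g(z)$ is $m^{-1}$ times a quadratic form in $x_0$ of bounded operator norm. Its conditional variance is therefore $O(1/m)$.

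Let $y_v$ be the columns of $A'$. Let $\Sigma'_v=\Sigma'-D(t_v)y_vy_v^\top/m$ and $\chi_v=m^{-1}y_v^\top(z-\Sigma'_v)^{-1}y_v$. The Sherman–Morrison formula gives
$$
\mathbb E[g_\eta(z)-g_0(z)\mid A']
=\frac{\eta\Lambda^2}m\sum_vh(t_v)\frac{D(t_v)^2\chi_v}{1-D(t_v)\chi_v}.
$$
On $\mathcal A$ we have $|D(t_v)\chi_v|\le1/2$. Moreover, $\mathbb E|\chi_v-\chi|\mathbf 1_{\mathcal A}\lesssim m^{-1/2}$. To see this, condition on the other columns and bound the variance of $\chi_v$. Its conditional mean differs from $\chi$ by $O(1/m)$ on $\mathcal A$, because the two resolvents differ by a bounded operator of rank one.

Replace $\chi_v$ by $\chi$ and expand the geometric series. By (5.3), the average $T^{-1}\sum_th(t)D(t)^l$ equals $0$ for $1\le l\le q$ and $1$ for $l=q+1$. Uniformly on the circle,
$$
\mathbb E\big|g_\eta(z)-g_0(z)-\eta\Lambda^2\chi(z)^q\big|\mathbf 1_{\mathcal A}
\lesssim m^{-1/2}+\gamma^{q+1}=o(\gamma^q). \tag{5.9}
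$$

With probability tending to one, the Schur complement formula gives
$$
\psi(A)=\frac1{2\pi\mathrm i}\oint\frac{dz}{z-\sigma-g(z)}.
$$
Subtract the two formulas. Both denominators are uniformly $z-\sigma_*+o_{\mathbb P}(1)$, and the two values of $\sigma$ differ by $o_{\mathbb P}(\gamma^q)$. By (5.9),
$$
\psi(A_\eta)-\psi(A_0)
=\frac{\eta\Lambda^2}{2\pi\mathrm i}\oint\frac{\chi(z)^q\,dz}{(z-\sigma_*)^2}+o_{\mathbb P}(\gamma^q)
=\eta\Lambda^2q\,\chi(\sigma_*)^{q-1}\chi'(\sigma_*)+o_{\mathbb P}(\gamma^q).
$$
On $\mathcal A$, we have $\chi(\sigma_*)\ge\gamma/\sigma_*$ and $|\chi'(\sigma_*)|\ge\gamma/\sigma_*^2$. This proves the separation. ∎

If $r>1$, append to $X$ another $r-1$ independent $N(0,2\sigma_*)$ coordinates. By rotation invariance of the appended Gaussian data, the conditional law of each enlarged batch covariance, given the original data, depends only on the original batch covariance. The total variation distance therefore does not increase.

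With probability tending to one, the top eigenvector of $\Sigma_A$ is now the $r$-th principal component, and
$$
\mathbf r(\Sigma)\le d+r\le\mathfrak r,\qquad
\frac{\|\Sigma\|}{g_r}\le\frac{2\sigma_*}{\sigma_*-2}+o_{\mathbb P}(1).
$$
For $\Lambda$ large enough, both priors thus give $\mathcal P(\mathfrak r)$ probability tending to one.

Given any estimator, test between the priors by choosing the nearer of $\sqrt{\psi_0}$ and $\sqrt{\psi_\eta}$. The two error probabilities sum to at least $3/4$. Since $n^{-1/2}=o(\gamma^q)$, Lemma 5.5 implies that, under one of the priors and with probability at least $3/8-o(1)$, the law belongs to $\mathcal P(\mathfrak r)$ and the estimation error exceeds $|\sqrt{\psi_\eta}-\sqrt{\psi_0}|/4$. Hence
$$
\mathcal R_k(n,\mathfrak r)\gtrsim\gamma^q\asymp(\mathfrak r/n)^q,
$$
which completes the proof. ∎
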